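# Backtracking Runge–Kutta Langevin Monte Carlo: The Optimal Cost of Uniform-in-Time Pathwise Accuracy beyond Log-Concavity

Claude

*Autonomous unpublished manuscript*

**Abstract.** For non-convex potentials, the pathwise error bounds of higher-order Langevin Monte Carlo grow exponentially with the time horizon. We determine the cost of keeping the pathwise error below $\varepsilon$ at all integer times. The answer depends on one number, the positive zero $p_*$ of the moment Lyapunov exponent. We give a Hessian-free algorithm that runs a two-gradient Runge–Kutta scheme and recomputes past intervals once their errors have been amplified. In root mean square, its expected cost per unit time is $O(\varepsilon^{-2/3})$ if $p_*>1/2$, and $\varepsilon^{2-4/(3p_*)+o(1)}$ if $0<p_*\le 1/2$. It does not need to know $p_*$. Both rates are optimal, for each non-quadratic potential, among all adaptive methods that observe the Brownian path and its time integral. Going back is essential: forward step-size control costs at least $\varepsilon^{-4/(3p_*)+o(1)}$. For a standard two-mode Gaussian mixture, this is more than $\varepsilon^{-1.15}$, against $\varepsilon^{-2/3}$ with backtracking.

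## 1. Introduction

Langevin Monte Carlo (LMC) algorithms for a target $\pi_U(dx)\propto e^{-U(x)}dx$ on $\mathbb R^d$ discretize the equation

$$dX_t=-\nabla U(X_t)\,dt+\sqrt2\,dW_t,\qquad X_0=x_0. \tag{1}$$

Yang and Wang (2026) study the two-gradient Runge–Kutta scheme RKLMC-2G,

$$Y_{j+1}=Y_j-\tfrac h3\nabla U(Y_j)-\tfrac{2h}3\nabla U\Big(Y_j-\tfrac{3h}4\nabla U(Y_j)+\tfrac{3\sqrt2}{2h}\Delta Z_j\Big)+\sqrt2\,\Delta W_j. \tag{2}$$

Here $\Delta W_j=W_{t_j+h}-W_{t_j}$ and $\Delta Z_j=\int_{t_j}^{t_j+h}(W_s-W_{t_j})\,ds$. The coefficients agree with those of the method SRA1 of Rößler (2010). Yang and Wang prove mean-square order $3/2$ on $[0,T]$, with a constant exponential in $T$. Under a log-Sobolev inequality, they deduce order $3/2$ in $\mathcal W_2$, uniformly in time.

The second result compares marginal laws. It does not say that the computed trajectory follows the solution driven by the same Brownian path. That property underlies common random numbers and synchronous multilevel estimators. It is also what their convergence experiments measure, at $T=2$.

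Under contractivity, pathwise bounds do hold uniformly in time (Li et al., 2019; Fang and Giles, 2020; Wu and Wang, 2024). Recent advances in Wasserstein analysis (Lyu et al., 2026) and exact simulation (Chen et al., 2026) concern laws rather than a prescribed Brownian path. This leaves a first question.

**(Q1).** *Can a Hessian-free method have pathwise order $3/2$, uniformly in time, for a multimodal target?*

The obstacle is that a trajectory occasionally lingers where $U$ is not convex, and this amplifies errors made earlier. When those errors are made, the noise that will amplify them has not yet been seen. Step-size control that moves forward in time (Gaines and Lyons, 1997; Fang and Giles, 2020; Wen et al., 2026) therefore cannot prepare for the event. A method can return and repair the damage, but it has to pay for the repair.

**(Q2).** *What is the least cost of uniform-in-time pathwise accuracy, over all adaptive methods?*

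Refining a mesh after observing sensitivities is an established idea on finite horizons. The closest works are Szepessy et al. (2001), Müller-Gronbach (2004) and Hoel et al. (2016). For smooth equations on a fixed horizon, it improves constants. Adaptivity is known to improve the order for some singular equations (Hefter and Herzwurm, 2017). We show that on long horizons it improves the order for smooth equations, and we determine by how much.

The role of $p_*$ as a tail exponent goes back to Kesten (1973) and Baxendale and Stroock (1988). Our lower bounds use an information model of the kind studied by Clark and Cameron (1980) and Cao et al. (2021).

**Contributions.**

- We introduce a backtracking version of (2). It has uniform-in-time $L^r$ order $3/2$, in terms of expected work, whenever $p_*>2r/(3r+2)$. Under our standing assumptions, this covers all one-dimensional and all ferromagnetic potentials, whatever their barrier heights.
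- We determine the optimal cost exponent for every $p_*>0$. The same algorithm attains it on both sides of the threshold, and both sides occur.
- We prove a stronger lower bound for methods that look back only a bounded time. For the Gaussian mixture of Yang and Wang, their $L^r$ order is less than $1.74/r$, while ours is $3/2$ for every $r\ge2$.

Section 2 states the algorithm and results, Section 3 outlines the analysis, and Section 4 gives examples. The proofs are in the appendices.

## 2. Main Results

### 2.1. Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_r$ for the $L^r(\mathbb P)$ norm. The standard basis is $\mathbf e_1,\dots,\mathbf e_d$. Let $\phi_{s,t}$ be the flow of (1), and let $J_{s,t}=D\phi_{s,t}(X_s)$, so that

$$\partial_tJ_{s,t}=-\nabla^2U(X_t)J_{s,t},\qquad J_{s,s}=I.$$

The subscript in $\mathbb E_x$ specifies the starting point. A *block* is an interval $[k,k+1]$ with $k\in\mathbb N_0$. The map $\Phi_k^M$ consists of $M$ steps of (2), with $h=1/M$, on block $k$.

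Throughout, $r\ge2$ is fixed and

$$\theta=\frac{2r}{3r+2}\in\Big[\frac12,\frac23\Big).$$

Positive constants $c,C$ may depend on $U$, $d$, $x_0$ and the fixed parameters of each statement. They never depend on time, resolution or accuracy. We do not track their dependence on $d$.

### 2.2. The Backtracking Algorithm

Suppose a block uses $M$ steps and its error is later amplified by a factor $b$. Balancing $(bM^{-3/2})^r$ against the work $M$ suggests taking $M\propto b^\theta$.

To apply this rule, we need a measure of amplification that tolerates errors in the Jacobians. For matrices $A_0,A_1,\dots$, put $A_{k,l}=A_{l-1}\cdots A_k$ and $A_{k,k}=I$. Define recursively

$$B^\eta_{k,l}(A)=\|A_{k,l}\|+\eta\sum_{j=k}^{l-1}\|A_{j+1,l}\|\,B^\eta_{k,j}(A). \tag{3}$$

When the argument is omitted, it is the sequence of exact Jacobians $J_{k,k+1}$.

Given a base resolution $N\in\{4,16,64,\dots\}$, set

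$$m=\lceil\log^2N\rceil,\qquad \eta=1/m,\qquad \sigma=N^{-1/2},\qquad b_N=N^{3r/(2\theta)}.$$

Each block has an integer level $\ell_k$. To *compute block $k$* means to set

$$y_{k+1}=\Phi_k^{N2^{\ell_k}}(y_k),\qquad 
A_k\mathbf e_i=\frac{\Phi_k^{\sqrt N}(y_k+\sigma\mathbf e_i)-\Phi_k^{\sqrt N}(y_k)}{\sigma}\quad(1\le i\le d).$$

This takes $2N2^{\ell_k}+2(d+1)\sqrt N$ gradient evaluations.

**One window.** Set $y_0=x_0$. For $n=1,\dots,2m$, perform stage $n$:

1. Set $\ell_{n-1}=0$ and compute block $n-1$.
2. While some $k<n$ satisfies $2^{\ell_k+1}<\min\{B^\eta_{k+1,n}(A),b_N\}^{\theta}$, take the smallest such $k$, increase $\ell_k$ by one, and recompute blocks $k,\dots,n-1$.
3. Report the projection of $y_n$ onto the ball $\{|x|\le m\}$.

**The full algorithm.** Start a window from $x_0$ at each of the times $0,m,2m,\dots$, all driven by the same Brownian path. For $n\le2m$, the output $\widehat X_n$ is the report of the first window. For $j\ge1$ and $(j+1)m<n\le(j+2)m$, it is the report at time $n$ of the window started at $jm$.

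At most two windows are active at once. The output $\widehat X_n$ uses only $W|_{[0,n]}$ and is never revised. Let $\mathcal C_n$ count the gradient evaluations and the evaluations of $(W_t,\int_0^tW_s\,ds)$ made between outputs $n-1$ and $n$.

### 2.3. Upper and Lower Bounds

We use the dissipativity and smoothness conditions of Yang and Wang. They are in force throughout.

**Assumption 2.1 (Dissipativity).** There are $\mu,\mu'>0$ such that $\langle x,\nabla U(x)\rangle\ge\mu|x|^2-\mu'd$ for all $x$.

**Assumption 2.2 (Smoothness).** The potential is $C^4$, and $\|\nabla^jU\|\le L$ for $j=2,3,4$.

Define the moment Lyapunov exponent (Arnold, 1984) and its critical value by

$$\Lambda(p)=\limsup_{n\to\infty}\frac1n\log\mathbb E_0\|J_{0,n}\|^p,\qquad p_*=\sup\big(\{0\}\cup\{p>0:\Lambda(p)<0\}\big).$$

By Lemma A.1, starting from another point or from $\pi_U$ gives the same $\Lambda$. The function $\Lambda$ is convex and continuous, with $|\Lambda(p)|\le Lp$. Hence, if $p_*>0$, it is negative on $(0,p_*)$ and positive on $(p_*,\infty)$. Strong convexity gives $p_*=\infty$.

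**Theorem 2.3 (Uniform-in-time error and work).** Let $0<p\le\theta$ and $\Lambda(p)<0$. Then

$$\sup_{n\ge1}\|X_n-\widehat X_n\|_r\le Cb_N^{-p/r},\qquad \sup_{n\ge1}\mathbb E\,\mathcal C_n\le CNb_N^{\theta-p}=Cb_N^{2/3-p}.$$

In particular, if $p_*>\theta$, the error is at most $CN^{-3/2}$ and the expected work per unit time is at most $CN$.

For the lower bounds, a *method* on $[0,T]$, with $T\in\mathbb N$, knows $U$ and $x_0$ and may use an independent random seed. It queries $(W_t,\int_0^tW_s\,ds)$ at times $t\in[0,T]$, chosen measurably from the seed and the earlier answers, in any order. After finitely many queries it returns $\widehat X_1,\dots,\widehat X_T$.

Its *error* is $\max_n\|X_n-\widehat X_n\|_r$. Its *cost* is the expected number of queries divided by $T$. All other computation is free.

A method is *forward with lag $T_0\in\mathbb N_0$* if, having queried $t$, it never queries a time below $t-T_0$. This includes fixed grids, and adaptive schemes with bounded steps that may reject and retry the current step.

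**Theorem 2.4 (Lower bounds).** Suppose $U$ is not quadratic. For all sufficiently small $\varepsilon$, every method with error at most $\varepsilon$ satisfies the following.

1. Its cost is at least $c\,\varepsilon^{-2/3}$.
2. If $p>0$, $\Lambda(p)>0$ and $T\ge C\log(1/\varepsilon)$, its cost is at least $c\,\varepsilon^{r-2r/(3p)}$.
3. If, in addition, it is forward with a fixed lag $T_0$, its cost is at least $c\,\varepsilon^{-2r/(3p)}$.

Let $\operatorname{cost}_r(\varepsilon)$ be the supremum over $T$ of the infimal cost of achieving error $\varepsilon$ on $[0,T]$.

**Corollary 2.5 (Optimal cost).** Suppose $U$ is not quadratic. As $\varepsilon\to0$,

$$\operatorname{cost}_r(\varepsilon)=\begin{cases}\Theta(\varepsilon^{-2/3}),&p_*>\theta,\\[2pt] \varepsilon^{\,r-2r/(3p_*)+o(1)},&0<p_*\le\theta.\end{cases}$$

The backtracking algorithm attains both rates. If $\Lambda(p)>0$ for all $p>0$, then $\operatorname{cost}_r(\varepsilon)$ eventually exceeds every power of $1/\varepsilon$.

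The only case not covered is that $\Lambda$ vanishes on an interval $(0,p_0)$. We do not know whether this can happen.

*Table 1. Cost per unit time for root-mean-square error $\varepsilon$. Entries involving $p_*$ omit factors $\varepsilon^{o(1)}$.*

| Regime | Lower bound for forward methods | Optimal cost |
|---|---|---|
| $p_*\ge2$ | $\varepsilon^{-2/3}$ | $\varepsilon^{-2/3}$ |
| $1/2<p_*<2$ | $\varepsilon^{-4/(3p_*)}$ | $\varepsilon^{-2/3}$ |
| $0<p_*\le1/2$ | $\varepsilon^{-4/(3p_*)}$ | $\varepsilon^{2-4/(3p_*)}$ |

## 3. Overview of the Error Analysis

Parts 1–3 lead to Theorem 2.3, and Parts 4–5 lead to Theorem 2.4.

**Part 1: Error on One Block.**

We need the mean-square estimate of Yang and Wang in all moments.

**Proposition 3.1.** For every $q\ge2$,
$$\|\phi_{k,k+1}(x)-\Phi_k^M(x)\|_q\le C_q(1+|x|)^3M^{-3/2}.$$
The first two derivatives of $\Phi_k^M$ are bounded by a deterministic constant independent of $M$.

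The chosen mesh depends on later noise, so this estimate cannot be applied at the numerical states. We apply it at the exact states, simultaneously for all levels.

**Part 2: Moments of the Amplification.**

**Proposition 3.2.** Let $p>0$ and $\lambda>\Lambda(p)$. There are $q,\eta_0>0$ such that, with $V(x)=(1+|x|)^q$, for all $x$, $n$ and $\eta\le\eta_0$,

$$\mathbb E_x\big[\|J_{0,n}\|^pV(X_n)\big]+\mathbb E_x\big(B^\eta_{0,n}\big)^p\le Ce^{\lambda n}V(x), \tag{4}$$

$$\mathbb E_x\big(B^\eta_{0,n}-\|J_{0,n}\|\big)^p\le C\eta^pe^{\lambda n}V(x). \tag{5}$$

Up to logarithms, an amplification $b$ leads to work $Nb^\theta$ and error $N^{-3/2}b^{\theta/r}$. Both are controlled by the moment of order $\theta$.

**Part 3: Forgetting the Initial State.**

**Proposition 3.3.** If $p_*>0$, then
$$\|\phi_{0,n}(x)-\phi_{0,n}(y)\|_r\le Ce^{-cn}(1+|x|+|y|)^2.$$

This is a quantitative form of synchronization by noise (Flandoli et al., 2017). It makes the error from restarting a window negligible.

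**Part 4: Rare Amplification.**

For $S>1$, let $\tau=\min\{n\in\mathbb N:\|J_{0,n}\|\ge S\}$.

**Proposition 3.4.** Let $p,\beta,R>0$ and $\Lambda(p)>0$. There is $K$ such that, for all large $S$ and all $|x|\le R$, with $\gamma=S^{-3\beta}$,

$$\mathbb P_x\Big(\tau\le K\log S,\ \ \max_{l\le\tau}\big(B^\gamma_{0,l}-\|J_{0,l}\|\big)\le S^{1-2\beta}\Big)\ge S^{-p}.$$

The second condition ensures that the nonlinear flow follows its linearization.

**Part 5: Noise That a Method Has Not Seen.**

Say that $U$ has a *Gaussian factor* if, for some orthogonal decomposition $\mathbb R^d=E\oplus E^\perp$ with $E\ne\{0\}$, it is the sum of a quadratic polynomial on $E$ and a function on $E^\perp$. Let $\nu_k$ be the number of queries in $(k,k+1)$.

**Proposition 3.5.** Suppose $U$ has no Gaussian factor, and fix $T_0\in\mathbb N_0$. There are $c_0,R>0$ with the following property. For any method, any $k$ with $s=k+1+T_0\le T$, and any sufficiently large integer $M$, there are a Brownian motion $W'$, independent of the seed, and an event $\mathcal E$ determined by $W|_{[0,s]}$, such that:

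1. $W'=W$ outside $(k,k+1)$, and the method gives the same outputs for $W'$ and $W$.
2. $\mathbb P(\mathcal E)\ge c_0$, and $|X_s|\le R$ on $\mathcal E$.
3. If $X'$ is the solution driven by $W'$, then $z=X_s'-X_s$ satisfies $\|z\|_q\le C_qM^{-3/2}$ for all $q$.
4. On $\mathcal E\cap\{\nu_k\le c_0M\}$, we have $\mathbb E[zz^{\mathsf T}\mid W,\text{seed}]\succeq c_0M^{-3}I$.

Thus an uncertainty of size $M^{-3/2}$ becomes nearly macroscopic with probability about $M^{-3p_*/2}$. A general method must spend of order $M$ queries on most of that event. A forward method must spend them before it knows whether the event occurs.

## 4. Examples

### 4.1. Targets with Full Order

**Proposition 4.1.**

1. If $\partial_i\partial_jU\le0$ for all $i\ne j$ in some orthonormal coordinates, then $p_*>1$.
2. Suppose $\operatorname{Ent}_{\pi_U}(f^2)\le\rho\int|\nabla f|^2d\pi_U$ for all $f\in C_b^1$. Let $\kappa(x)$ be the smallest eigenvalue of $\nabla^2U(x)$. If $\int e^{-\rho\theta\kappa}d\pi_U<1$, then $p_*>\theta$.

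The first, ferromagnetic, condition holds in dimension one, for product targets, and for lattice models with attractive quadratic couplings.

### 4.2. The Two-Mode Gaussian Mixture

Up to a rotation and an additive constant, the mixture tested by Yang and Wang has potential

$$U(x)=\tfrac12|x|^2-\log\cosh(2x_1). \tag{6}$$

**Proposition 4.2.** For (6), in every dimension, $1<p_*\le1+\pi^2/64<1.155$.

Every forward method of fixed lag therefore costs at least $c\,\varepsilon^{-0.577r}$ on long horizons. In particular, the root-mean-square order $3/2$ observed for (2) at $T=2$ falls below $0.87$ when measured uniformly in time. Backtracking restores order $3/2$ for every $r$.

### 4.3. Targets below the Threshold

**Proposition 4.3.** Let $d=4$, $\alpha>0$ and $\mathcal K=\{\mathbf e_i\pm\mathbf e_j:i<j\}$. For

$$U_\delta(x)=\tfrac12|x|^2+\alpha\delta\sum_{k\in\mathcal K}\cos\big(\langle k,x\rangle/\delta\big),$$

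we have $p_*\to2/(3\alpha^2)$ as $\delta\to0$.

The attainable values of $p_*$ are thus dense in $(0,\infty)$. The example imitates isotropic Brownian flows of potential type, whose top Lyapunov exponent vanishes in dimension four (Le Jan, 1985; Baxendale and Harris, 1986).

## 5. Conclusion and Future Work

Whenever $p_*>0$, this number determines the cost exponent of uniform-in-time pathwise simulation. One gradient-only algorithm attains that exponent. Three questions remain: the dependence of the constants on $d$, the subpolynomial factors when $p_*\le\theta$, and the degenerate case after Corollary 2.5. The results concern a prescribed Brownian path and do not improve the complexity of sampling in law.

## A. Proofs of Propositions 3.1–3.3

### A.1. Preliminary Estimates

Gronwall's inequality gives $\|J_{s,t}^{\pm1}\|\le e^{L(t-s)}$. It also gives a deterministic bound on $D^2\phi_{s,t}$ for bounded $t-s$.

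Let $O_t=\sqrt2\int_0^te^{-(t-s)}dW_s$. The process $u=X-O$ solves $\dot u=-\nabla U(u+O)+O$, so
$$\tfrac d{dt}|u|^2\le-\mu|u|^2+C(1+|O|^2).$$
Consequently,

$$|\phi_{0,t}(x)|\le e^{-\mu t/2}|x|+\zeta_t,\qquad \sup_t\mathbb Ee^{c\zeta_t^2}<\infty, \tag{7}$$

where $\zeta_t=|O_t|+\big(C\int_0^te^{-\mu(t-s)}(1+|O_s|^2)ds\big)^{1/2}$. The exponential moment follows from Jensen's inequality.

We use two standard facts about additive noise and Lipschitz drift. The time-one transition density is continuous and positive. The law of the solution has full support among continuous paths with the given starting point.

Iterating (3) gives

$$B^\eta_{k,l}(A)=\sum_{\mathcal I\subset\{k,\dots,l-1\}}\eta^{|\mathcal I|}\prod_{[a,b)}\|A_{a,b}\|, \tag{8}$$

where $[a,b)$ ranges over the maximal runs of $\{k,\dots,l-1\}\setminus\mathcal I$. If $\|A'_j-A_j\|\le\eta'$ for all $j$, expanding the products shows that

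$$\|A'_{k,l}-A_{k,l}\|\le B^{\eta'}_{k,l}(A)-\|A_{k,l}\|,\qquad B^\eta_{k,l}(A')\le B^{\eta+\eta'}_{k,l}(A). \tag{9}$$

Formula (8) also gives

$$B^\eta_{k,l+1}(A)\le(\|A_l\|+\eta)B^\eta_{k,l}(A). \tag{10}$$

**Lemma A.1.** Let $p>0$, $q>4pL/\mu$, $V(x)=(1+|x|)^q$ and $a_n(x)=\mathbb E_x\|J_{0,n}\|^p$. Then $a_n(x)\le C_RV(x)a_n(x')$ for all $n$, all $x$ and all $|x'|\le R$.

*Proof.* Since $J_{n,n+j}J_{0,n}=J_{j,j+n}J_{0,j}$,

$$e^{-2Lj}\|J_{j,j+n}\|\le\|J_{0,n}\|\le e^{2Lj}\|J_{j,j+n}\|. \tag{11}$$

By (7), $\mathbb E_xV(X_1)\le e^{-2pL}V(x)$ outside some ball $\mathcal B$. Let $\tau_0$ be the first integer time at which $X$ lies in $\mathcal B$. Optional stopping gives $\mathbb E_xe^{2pL\tau_0}\le V(x)$. Applying (11) at $j=\tau_0$ yields
$$a_n(x)\le V(x)\bar a_n,\qquad \bar a_n=\sup_{\mathcal B}a_n.$$

For $x\in\mathcal B$ and a sufficiently large $R_1$, independent of $n$, it follows that
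$$a_n(x)\le e^{2pL}\mathbb E_xa_n(X_1)\le e^{2pL}\mathbb E_x[a_n(X_1);|X_1|\le R_1]+\tfrac12\bar a_n.$$
Comparing transition densities on compact sets and using (11) again gives $\bar a_n\le C_R\mathbb E_{x'}a_n(X_1)\le C_Ra_n(x')$. ∎

### A.2. Proof of Proposition 3.1

Take $k=0$. One step has the form $y\mapsto y+hF_j(y)+\sqrt2\Delta W_j$, where the first two derivatives of $F_j$ are bounded deterministically. The chain rule and discrete Gronwall inequality give the derivative bounds.

Let $G,H,\mathcal T$ be the first three derivatives of $U$ at $X_{t_j}$, and put $w_s=W_{t_j+s}-W_{t_j}$. Remainders below are in $L^q$, with constants $C_q(1+|x|)^3$. For $s\le h$,
$$X_{t_j+s}-X_{t_j}=-sG+\sqrt2w_s+O(h^{3/2}).$$
Taylor's formula therefore gives

$$\int_0^h\nabla U(X_{t_j+s})\,ds=hG-\tfrac{h^2}2HG+\sqrt2H\Delta Z_j+\int_0^h\mathcal T(w_s,w_s)\,ds+O(h^{5/2}),$$

$$-hF_j(X_{t_j})=hG-\tfrac{h^2}2HG+\sqrt2H\Delta Z_j+\tfrac3{2h}\mathcal T(\Delta Z_j,\Delta Z_j)+O(h^{5/2}).$$

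Both quadratic terms have conditional mean $\frac{h^2}2\nabla\Delta U(X_{t_j})$. Thus the defect $\delta_j$ of the exact solution in (2) is a martingale difference of size $O(h^2)$ plus a remainder $O(h^{5/2})$. The Burkholder–Davis–Gundy inequality gives
$$\Big\|\max_{i\le M}\Big|\sum_{j<i}\delta_j\Big|\Big\|_q=O(h^{3/2}).$$
By the discrete Gronwall inequality, the error is pathwise at most a constant times this maximum. ∎

### A.3. Proof of Proposition 3.2

Choose $\lambda_1\in(\Lambda(p),\lambda)$, then $p'>p$ with $(p/p')\Lambda(p')<\lambda_1$, and then $q>4p'L/\mu$. By (7),
$$V(X_n)\le Ce^{-q\mu n/2}V(x)+C(1+\zeta_n)^q.$$
Multiply by $\|J_{0,n}\|^p$. For the first term, use $pL-q\mu/2<-pL\le\Lambda(p)$. For the second, use Hölder's inequality and Lemma A.1 with exponent $p'$. This gives

$$\mathbb E_x[\|J_{0,n}\|^pV(X_n)]\le Ce^{\lambda_1n}V(x).$$

We also have $\mathbb E_xV(X_1)\le CV(x)$. By the Markov property, a summand of (8) with $|\mathcal I|=j$ therefore has $p$th moment at most $\eta^{pj}C^{j+1}e^{\lambda_1n}V(x)$.

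For $s=1/\max(1,p)$, the functional $Y\mapsto(\mathbb E|Y|^p)^s$ is subadditive. Hence

$$\big(\mathbb E_x(B^\eta_{0,n})^p\big)^s\le\big(Ce^{\lambda_1n}V(x)\big)^s\big(1+(C\eta^p)^s\big)^n.$$

This proves (4) for small $\eta_0$. Finally, (8) gives $B^\eta_{0,n}-\|J_{0,n}\|\le(\eta/\eta_0)B^{\eta_0}_{0,n}$, which proves (5). ∎

### A.4. Proof of Proposition 3.3

We use the weighted-distance argument of Hairer et al. (2011). Fix $0<p<\min(1,p_*)$. By (4), there is $n_0$ such that
$$\mathbb E_x[\|J_{0,n_0}\|^pV(X_{n_0})]\le V(x)/4.$$
Let $Q$ be the time-$n_0$ transition operator of two solutions driven by the same noise. For $K\ge1$, put
$$D(x,y)=\min\{1,KV(x)|x-y|^p\}.$$
On $\{D<1\}$, Taylor's formula gives $QD\le(\frac14+C/K)D$. Fix $K$ so large that $QD\le D/2$ there. Then $QD\le D$ everywhere.

**Step 1: Every pair satisfies $Q^jD(x,y)<1$ for some $j$.** If the first solution follows a path $\chi$, the difference solves
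$$\dot z=-\nabla U(\chi+z)+\nabla U(\chi).$$
Consider the closure of the set reachable from $y-x$ with piecewise constant $\chi$. Let $z_*$ have minimal norm in this closure.

Suppose $z_*\ne0$. Dissipativity gives $\langle z_*,\nabla U(iz_*)\rangle\to\infty$ as $i\to\infty$. So for some integer $i$,
$$\langle z_*,\nabla U(iz_*+z_*)-\nabla U(iz_*)\rangle>0.$$
Holding $\chi=iz_*$ for a short time then decreases the norm, a contradiction. Thus $z$ can be made arbitrarily small.

Extend such a path to the next multiple of $n_0$, which multiplies $|z|$ by at most $e^{Ln_0}$. Approximate it in $L^1$ by continuous paths from $x$ to $0$. Full support proves the claim.

**Step 2: Contraction.** Put $w(x,y)=|x|+|y|$. By (7), there is $b>0$ with $Q^jw\le w/4+b$ for all large $j$. The functions $Q^jD$ are continuous and decrease in $j$. By Step 1 and compactness, there are a large $j$ and $\kappa\in(0,1/2]$ such that
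$$Q^jD\le(1-\kappa)D\quad\text{on }\{w\le4b\}.$$
Let $H=\sqrt{D(1+\kappa w/b)}$. Cauchy–Schwarz gives

$$(Q^jH)^2\le\begin{cases}(1-\kappa^2)H^2,&w\le4b,\\[2pt] \dfrac{1+2\kappa}{1+4\kappa}H^2,&w>4b.\end{cases}$$

Hence the expectation of $H$ decays exponentially along multiples of $jn_0$. We have $H\ge\min(1,|x-y|)^{p/2}$ and $|z|^r\le\min(1,|z|)^{p/4}(1+|z|)^r$. Cauchy–Schwarz and (7) prove the assertion at these times. The Lipschitz bound on the flow covers the intermediate times. ∎

## B. Proof of Theorem 2.3

For bounded $N$, the result follows from the projection, the cap on the levels and (7). So let $N$ be large. We first analyze the window starting at zero.

Choose $p<p'<p''$ with $\Lambda(p'')<0$, and $a\in(0,1/8)$ with $p''(1-2a)>p$. Write $\underline B=B^{\eta/2}$ and $\overline B=B^{2\eta}$, both for the exact Jacobians. Proposition 3.2 and (7) give

$$\mathbb E\,\overline B_{k,l}^{\,p''}\le Ce^{-c(l-k)}. \tag{12}$$

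**Step 1: A bound for all levels.** Set $\mathbf e_0=0$ and
$$\rho_k^M=\max_{0\le i\le d}|(\phi_{k,k+1}-\Phi_k^M)(X_k+\sigma\mathbf e_i)|,\qquad 
\Xi_k=N^{3/4}\rho_k^{\sqrt N}+\sup_{\ell\ge0}\frac{(N2^\ell)^{3/2}}{1+\ell}\rho_k^{N2^\ell}.$$

The state $X_k$ is independent of the increments on block $k$. Proposition 3.1 and $\sum_\ell(1+\ell)^{-q}<\infty$ therefore give $\|\Xi_k\|_q\le C_q$ for $q\ge2$.

Compare the derivatives of $\Phi_k^M$ and $\phi_{k,k+1}$ with their difference quotients at $X_k$. For every resolution $M$ in use and every $y$, this gives

$$\|D\Phi_k^M(y)-J_{k,k+1}\|\le C\big(|y-X_k|+\sigma+\Xi_kN^{-1/4}\big). \tag{13}$$

The same bound holds for $\|A_k-J_{k,k+1}\|$, with $y=y_k$.

Let $\mathcal G$ be the event that $\Xi_k\le N^a$ and $\overline B_{k,l}\le b_N^{1-2a}$ throughout the window. By (12) and Markov's inequality,

$$\mathbb P(\mathcal G^c)\le Cb_N^{-p}N^{-c}. \tag{14}$$

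**Step 2: Accuracy of every computed trajectory.** Put $\psi(b)=b^{\theta/r}\log(2+b)$. We claim that on $\mathcal G$, every computed matrix and state satisfies

$$\|A_k-J_{k,k+1}\|\le\eta/2,\qquad |X_l-y_l|\le CN^{-3/2}\sum_{k<l}\Xi_k\,\psi(\overline B_{k+1,l}). \tag{15}$$

Since $b_N^{\theta/r}=N^{3/2}$, the last expression is at most $CmN^{-2a}\log N\le N^{-a}$ on $\mathcal G$.

We use induction on the stage $n$. At the end of any earlier stage $l$, (9) gives
$$\underline B_{k+1,l}\le B^\eta_{k+1,l}(A)\le\overline B_{k+1,l}\le b_N.$$
The stopping rule then implies $\underline B_{k+1,l}^{\,\theta}\le2^{\ell_k+1}$. This inequality persists, because its left side does not depend on the computation and levels never decrease. By (10) and $\underline B_{n,n}=1$, throughout stage $n$ we have

$$\underline B_{k+1,l}^{\,\theta}\le C2^{\ell_k}\qquad(k<l\le n). \tag{16}$$

Consider the trajectory after the first instruction of stage $n$, or after any pass through its loop. Its errors $z_k=X_k-y_k$ satisfy $z_0=0$ and

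$$z_{k+1}=\widetilde A_kz_k+(\phi_{k,k+1}-\Phi_k^{N2^{\ell_k}})(X_k),$$

where $\widetilde A_k$ is the average of $D\Phi_k^{N2^{\ell_k}}$ over the segment from $y_k$ to $X_k$.

Suppose $|z_k|\le N^{-a}$ for all $k<l$. Then (13) gives $\|\widetilde A_k-J_{k,k+1}\|\le\eta/2$ for these $k$. By (9),

$$|z_l|\le N^{-3/2}\sum_{k<l}\Xi_k\,\underline B_{k+1,l}\,(1+\ell_k)2^{-3\ell_k/2}.$$

Since $1-3\theta/2=\theta/r$, the inequality $b^\theta\le C2^\ell$ implies $b(1+\ell)2^{-3\ell/2}\le C\psi(b)$. Thus (16) gives the second bound in (15), and in particular $|z_l|\le N^{-a}$. Induction on $l$, followed by (13), proves the claim.

**Step 3: Error.** For $b\le b_N$, the assumption $p\le\theta$ gives
$$N^{-3/2}\psi(b)\le(b/b_N)^{p/r}\log(2+b)\le Cb_N^{-p/r}(b^{p/r}+b^{p'/r}).$$
By (12), (15) and the inequalities of Minkowski and Hölder,

$$\|(X_n-y_n)\mathbf 1_{\mathcal G}\|_r\le Cb_N^{-p/r}\sum_{k<n}e^{-c(n-k)}\le Cb_N^{-p/r}.$$

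When $|X_n|\le m$, the projection does not increase the error and makes it at most $2m$. So $\mathcal G^c$ contributes at most $2m\,\mathbb P(\mathcal G^c)^{1/r}\le Cb_N^{-p/r}$. By (7), the event $\{|X_n|>m\}$ contributes $O(e^{-cm^2})$.

**Step 4: Work.** Put $S_i=\max_{i<l\le2m}\overline B_{i+1,l}\ge1$. By (12), $\mathbb ES_i^{p''}\le C$. On $\mathcal G$, the refinement rule and (9) give
$$2^{\ell_i}\le S_i^\theta\le b_N^{\theta-p}S_i^p.$$
They also show that stage $n$ raises the level of block $k$ at most $\log_2^+\overline B_{k+1,n}$ times. The work in that stage is therefore at most

$$CN+CNb_N^{\theta-p}\sum_{k<n}\big(\log^+\overline B_{k+1,n}\big)\sum_{i=k}^{n-1}S_i^p.$$

For each $q$, (12) implies $\|\log^+\overline B_{k+1,n}\|_q\le C_qe^{-c_q(n-k)}$. Hölder's inequality bounds the expected work on $\mathcal G$ by $CNb_N^{\theta-p}$.

On every outcome, $2^{\ell_i}\le b_N^\theta$, and each level is raised $O(\log N)$ times. A stage thus costs at most $Cm^2(\log N)Nb_N^\theta$. By (14), the contribution of $\mathcal G^c$ is also at most $CNb_N^{\theta-p}$.

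**Step 5: All times.** The window starting at $jm$ satisfies the same estimates relative to $\phi_{jm,n}(x_0)$. For $n-jm\ge m$, Proposition 3.3 and (7) give
$$\|X_n-\phi_{jm,n}(x_0)\|_r\le Ce^{-cm}.$$
This decays faster than every power of $N$. At most two windows are active, so both bounds follow. ∎

## C. Proofs of the Lower Bounds

### C.1. Proof of Proposition 3.4

Choose $0<p_0<p$ with $\Lambda_0=\Lambda(p_0)>0$, and set $K=4p_0/\Lambda_0$. Choose $\delta>0$ with
$$\delta<\min\{\Lambda_0/2,\ p-p_0,\ \beta p_0/(1+2K)\},$$
and put $\lambda=\Lambda_0-\delta$. Use the notation of Lemma A.1 with exponent $p_0$.

The sequence $e^{-\lambda n}a_n(0)$ is unbounded. Along its record times, $a_n(0)\to\infty$ and $a_{n-j}(0)\le e^{-\lambda j}a_n(0)$ for all $j\le n$. Also $\|J_{0,\tau}\|\le e^LS$. For these $n$ and $|x|\le R$, the Markov property and Lemma A.1 give

$$c\,a_n(0)\le a_n(x)\le S^{p_0}+CS^{p_0}a_n(0)\sum_je^{-\lambda j}\mathbb E_x[V(X_j);\tau=j].$$

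Letting $n\to\infty$ shows that the sum is at least $cS^{-p_0}$. By (7), the terms with $j>K\log S$ contribute $O(S^{-2p_0})$. So do the outcomes with $V(X_j)>S^\delta$. Hence

$$\sum_{j\le K\log S}e^{-\lambda j}\mathbb P_x(\tau=j)\ge cS^{-p_0-\delta}. \tag{17}$$

Let $\mathcal B_j$ be the event that $B^\gamma_{0,l}-\|J_{0,l}\|>S^{1-2\beta}$ for some $l\le j$. By (5),
$$\mathbb P_x(\mathcal B_j)\le CS^{-p_0-\beta p_0}e^{(\Lambda_0+\delta)j}.$$
Therefore

$$\sum_{j\le K\log S}e^{-\lambda j}\mathbb P_x(\mathcal B_j)\le CS^{-p_0-\beta p_0+2\delta K}=o(S^{-p_0-\delta}).$$

Subtract this from (17), and use $e^{-\lambda j}\le1$ and $p_0+\delta<p$. ∎

### C.2. Proof of Proposition 3.5

**Step 1: A non-degenerate matrix.** Define symmetric matrices by

$$u^{\mathsf T}\Sigma(x)u=\|\nabla^3U(x)(u,\cdot,\cdot)\|_{\rm HS}^2,\qquad \Gamma_k=\int_k^{k+1}J_{t,k+1}\Sigma(X_t)J_{t,k+1}^{\mathsf T}\,dt.$$

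We claim that $\mathbb P(\Gamma_k\succeq cI)\ge c$, uniformly in $k$.

Let $E_0=\bigcap_x\ker\Sigma(x)$. Finitely many points $x_1,\dots,x_l$ already give this intersection. For $u\in E_0$, the vector $\nabla^2U(x)u$ does not depend on $x$. Let $\overline H$ and $\overline\Sigma$ be the averages of $\nabla^2U$ and $\Sigma$ over these points.

Replace $X$ on $[0,1]$ by a step function that cycles through the points, spending equal time at each. As the number of cycles grows, the Lie–Trotter formula shows that $\Gamma_0$ tends to
$$\int_0^1e^{-t\overline H}\,\overline\Sigma\,e^{-t\overline H}dt.$$

Suppose $u\ne0$ lies in the kernel of this limit. The vectors $e^{-t\overline H}u$, $0\le t\le1$, then span an $\overline H$-invariant subspace $E\subset E_0$. Every Hessian of $U$ agrees with $\overline H$ on $E$. By symmetry, every Hessian is block diagonal on $E\oplus E^\perp$, with a constant block on $E$. This gives a Gaussian factor, a contradiction. So the limit is positive definite.

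Approximation in $L^1$ by continuous paths, together with full support, now gives $\mathbb P_x(\Gamma_0\succ0)>0$ for each $x$. The matrix $\Gamma_0$ depends continuously on $x$. Fatou's lemma and compactness give $\mathbb P_x(\Gamma_0\succeq cI)\ge c$ on any fixed ball. The claim follows from (7) and the Markov property.

**Step 2: Resampling.** Put $h=1/M$ and $t_j=k+jh$. For $0\le j<M$, define

$$g_j(t)=\frac{\sqrt h}{\sqrt2\,\pi}\sin\frac{2\pi(t-t_j)}h\;\mathbf 1_{[t_j,t_{j+1}]}(t),\qquad \xi_j=\int g_j'\,dW.$$

The $g_j'$ are orthonormal. So the $\xi_j$ are independent standard Gaussian vectors, independent of $\overline W=W-\sum_jg_j\xi_j$.

Both $g_j(t)$ and $\int_0^tg_j$ vanish outside $(t_j,t_{j+1})$. An answer therefore involves $\xi_j$ only if the query lies in that cell. Let $\mathcal I$ be the set of queried cells, so that $|\mathcal I|\le\nu_k$. Define $W'$ by replacing $\xi_j$, for $j\notin\mathcal I$, with independent copies.

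By induction over the queries, $W'$ produces the same answers and outputs. For each fixed set $\mathcal I_0$, the event $\{\mathcal I=\mathcal I_0\}$ depends only on $\overline W$, the seed and $(\xi_j)_{j\in\mathcal I_0}$. Summing over $\mathcal I_0$ shows that $(W',\text{seed})$ has the law of $(W,\text{seed})$. This proves assertion 1.

The value $\Phi_k^M(X_k)$ is the same for both paths. Applying Proposition 3.1 to each, and then the Lipschitz bound on $\phi_{k+1,s}$, proves assertion 3.

Let $\mathcal E$ be the event that $\Gamma_k\succeq cI$, $|X_s|\le R$, $\max_j|\xi_j|\le\log M$, and $X$ oscillates by at most $M^{-1/4}$ on each cell. Step 1, (7) and Gaussian tail bounds give assertion 2 for large $R$ and $M$.

**Step 3: Conditional variance.** Condition on $W$ and the seed, and write $\mathbb E'$ for the remaining expectation. Fix a unit vector $u$. Regard $F=\langle u,X'_s\rangle$ as a function of the resampled vectors. Bessel's inequality for Hermite polynomials of degree two gives

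$$\operatorname{Var}'F\ge\tfrac12\sum_{j\notin\mathcal I}\|\mathbb E'\nabla^2_{\xi_j}F\|_{\rm HS}^2. \tag{18}$$

Let $v_t$ be the derivative of $X'_t$ with respect to $\xi_j$ in a unit direction $w$. Gronwall's inequality gives $v_t=\sqrt2g_j(t)w+O(h^{3/2})$ on $[k,s]$. With $J'$ denoting the Jacobian along $X'$, the second derivative of $X_s'$ in that direction is

$$-\int_k^sJ'_{t,s}\nabla^3U(X'_t)(v_t,v_t)\,dt=-2\int g_j(t)^2J'_{t,s}\nabla^3U(X'_t)(w,w)\,dt+O(h^3).$$

On $\mathcal E$, we have $\mathbb E'\sup_{t\le s}|X'_t-X_t|\le C\sqrt h\log M$. Since $\int g_j^2=h^2/(4\pi^2)$, Assumption 2.2 yields

$$\mathbb E'\nabla^2_{\xi_j}F=-\frac{h^2}{2\pi^2}\Big(\nabla^3U(X_{t_j})(J_{t_j,s}^{\mathsf T}u,\cdot,\cdot)+O(M^{-1/4})\Big).$$

Insert this into (18) and compare the sum with the integral defining $\Gamma_k$. With $u_1=J_{k+1,s}^{\mathsf T}u$, we obtain

$$\operatorname{Var}'F\ge\frac{h^3}{8\pi^4}\Big(u_1^{\mathsf T}\Gamma_ku_1-C\nu_k/M-CM^{-1/4}\Big).$$

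Since $|u_1|\ge e^{-LT_0}$ and $\mathbb E'\langle u,z\rangle^2\ge\operatorname{Var}'F$, assertion 4 follows for small $c_0$. ∎

### C.3. Proof of Theorem 2.4

First split off Gaussian factors until none remains. By dissipativity they contract exponentially, so removing them preserves the condition $\Lambda(p)>0$. A nontrivial factor remains because $U$ is not quadratic. Project the outputs onto this factor, and treat the other Brownian coordinates as part of the seed. We may thus apply Proposition 3.5. For assertions 1 and 2, take $T_0=0$.

Since $W$ and $W'$ produce the same outputs,

$$\|X_n'-X_n\|_r\le2\varepsilon\qquad(n\le T). \tag{19}$$

Put $\mathcal F=\mathcal E\cap\{\nu_k\le c_0M\}$.

**Assertion 1.** Proposition 3.5 and (19) give $c_0M^{-3}\mathbb P(\mathcal F)\le4\varepsilon^2$. Take $M=\lfloor c\,\varepsilon^{-2/3}\rfloor$ with $c$ small. Then $\mathbb P(\mathcal F)\le c_0/2$, so $\mathbb P(\nu_k>c_0M)\ge c_0/2$. Thus $\mathbb E\nu_k\ge c\,\varepsilon^{-2/3}$ for every block.

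**A common estimate for assertions 2 and 3.** Choose $0<p_1<p$ with $\Lambda(p_1)>0$, and $\beta>0$ with $(5r+1)\beta<p-p_1$. Define $M$ and $S$ by

$$M=\lfloor\varepsilon^{-2r/(3p)}\rfloor,\qquad S^{1+5\beta}=M^{3/2}.$$

Then $\varepsilon^r\le S^{-p}$. Let $\mathcal A$ be the event of Proposition 3.4, with exponent $p_1$, for the path starting at time $s$. We consider blocks with $s+K\log S\le T$. These are at least half of all blocks when $T\ge C\log(1/\varepsilon)$.

We claim that $\mathcal H=\mathcal F\cap\mathcal A$ satisfies

$$\mathbb P(\mathcal H)<S^{-p_1-\beta}. \tag{20}$$

Put $z_l=X'_{s+l}-X_{s+l}$ and $\mathcal D=\{|z_0|\le S^{-1-4\beta}\}$. This threshold equals $M^{-3/2}S^\beta$. By assertion 3 of Proposition 3.5, $\mathbb E[|z_0|^2;\mathcal D^c]$ decays faster than every power of $S$.

After time $s$, the two solutions have the same noise. Hence
$$z_{l+1}=(J_{s+l,s+l+1}+E_l)z_l,\qquad \|E_l\|\le C|z_l|.$$
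On $\mathcal A$, we have $B^\gamma_{s,s+l}\le CS$ for $l\le\tau$. On $\mathcal A\cap\mathcal D$, induction using (9) therefore gives $|z_l|\le CS^{-4\beta}$ and $\|E_l\|\le\gamma=S^{-3\beta}$ for $l\le\tau$. A further application of (9) gives

$$|z_\tau-J_{s,s+\tau}z_0|\le S^{1-2\beta}S^{-1-4\beta}=S^{-6\beta}.$$

The event $\mathcal H$ and the matrix $J_{s,s+\tau}$ are determined by $W$ and the seed. On $\mathcal H$, this matrix has norm between $S$ and $e^LS$. Since $S^2M^{-3}=S^{-10\beta}$, assertion 4 of Proposition 3.5 yields

$$\mathbb E[|z_\tau|^2;\mathcal H]\ge\big(\tfrac{c_0}2S^{-10\beta}-S^{-12\beta}\big)\mathbb P(\mathcal H)-CS^2\,\mathbb E[|z_0|^2;\mathcal D^c].$$

If (20) failed, the last term would be negligible. Jensen's inequality, conditionally on $\mathcal H$, would then give
$$\mathbb E[|z_\tau|^r;\mathcal H]\ge cS^{-p_1-(5r+1)\beta}.$$
On the other hand, summing (19) over the possible values of $\tau$ bounds this expectation by $C\varepsilon^r\log S\le CS^{-p}\log S$. The two bounds are incompatible for large $S$. This proves (20).

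**Assertion 2.** The Markov property and Proposition 3.4 give $\mathbb P(\mathcal E\cap\mathcal A)\ge c_0S^{-p_1}$. With (20), this yields
$$\mathbb P(\nu_k>c_0M)\ge cS^{-p_1}\ge c\,\varepsilon^r.$$
Thus $\mathbb E\nu_k\ge cM\varepsilon^r$. Summing over the blocks proves the assertion.

**Assertion 3.** A forward method makes all its queries in $(k,k+1)$ before its first query beyond $s$. So $\mathcal F$ is determined by the seed and $W|_{[0,s]}$. The Markov property gives $\mathbb P(\mathcal H)\ge S^{-p_1}\mathbb P(\mathcal F)$.

By (20), $\mathbb P(\mathcal F)\le S^{-\beta}$. Hence $\mathbb P(\nu_k>c_0M)\ge c_0/2$ and $\mathbb E\nu_k\ge cM$. Summing over the blocks completes the proof. ∎

### C.4. Proof of Corollary 2.5

In Theorem 2.3, choose the smallest admissible $N$ whose error bound is at most $\varepsilon$. The cost is then $O(\varepsilon^{r-2r/(3p)})$, and the exponent equals $-2/3$ at $p=\theta$.

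If $p_*>\theta$, take $p=\theta$ and use assertion 1 of Theorem 2.4. If $0<p_*\le\theta$, let $p\uparrow p_*$ in the upper bound and $p\downarrow p_*$ in assertion 2. For the last statement, take $p$ arbitrarily small in assertion 2. ∎

## D. Proofs for the Examples

For bounded $\omega$, the Feynman–Kac semigroup with weight $\exp\int_0^t\omega(X_s)ds$ is self-adjoint on $L^2(\pi_U)$. The top of the spectrum of its generator is

$$\sup_{\pi_U(f^2)=1}\int(\omega f^2-|\nabla f|^2)\,d\pi_U. \tag{21}$$

Under the log-Sobolev inequality, the variational formula for entropy gives the standard consequence (see Wu, 2000)

$$\mathbb E_{\pi_U}\exp\int_0^t\omega(X_s)\,ds\le\Big(\int e^{\rho\omega}d\pi_U\Big)^{t/\rho}. \tag{22}$$

By monotone convergence, (22) extends to all $\omega$ bounded below.

**Proof of Proposition 4.1.** In the first case, $-\nabla^2U$ has nonnegative off-diagonal entries. So $J_{0,n}$ has nonnegative entries, and $\|J_{0,n}\|\le\mathbf 1^{\mathsf T}J_{0,n}\mathbf 1$. Put $f_n(x)=\mathbb E_x\langle\mathbf 1,X_n\rangle$. Integration by parts gives

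$$\mathbb E_{\pi_U}\|J_{0,n}\|\le\int\langle\mathbf 1,\nabla f_n\rangle\,d\pi_U=\operatorname{Cov}_{\pi_U}\big(f_n,\langle\mathbf 1,\nabla U\rangle\big).$$

Assumption 2.1 implies a Poincaré inequality for $\pi_U$ (Bakry et al., 2008). The covariance therefore decays exponentially. Thus $\Lambda(1)<0$, and $p_*>1$ by continuity.

In the second case, $\|J_{0,n}\|\le\exp(-\int_0^n\kappa(X_s)ds)$. Inequality (22) gives $\Lambda(\theta)<0$. ∎

**Proof of Proposition 4.2.** The Hessian is diagonal, so $p_*>1$. For the upper bound, it suffices to consider the first coordinate, where $J_{0,n}^p=\exp(-p\int_0^nU''(X_s)ds)$.

Applying the spectral theorem to compactly supported test functions shows that $\Lambda(p)$ is at least (21) with $\omega=-pU''$. Substitute $f\propto ge^{U/2}$, where $\int g^2dx=1$. This gives

$$\Lambda(p)\ge-\int\Big(g'^2+\big(\tfrac14U'^2+(p-\tfrac12)U''\big)g^2\Big)dx.$$

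By a cutoff approximation, we may take $g^2=\frac2\pi\operatorname{sech}2x$. Under this density,
$$\mathbb Ex^2=\pi^2/16,\qquad \mathbb E[x\tanh2x]=\mathbb E\tanh^22x=\tfrac12.$$
We have $g'=-g\tanh2x$, $U'=x-2\tanh2x$ and $U''=1-4\operatorname{sech}^22x$. Hence $\int g'^2=\frac12$, $\mathbb EU'^2=\pi^2/16$ and $\mathbb EU''=-1$. It follows that $\Lambda(p)\ge p-1-\pi^2/64$. ∎

**Proof of Proposition 4.3.** Each $U_\delta$ satisfies Assumptions 2.1 and 2.2. Put $y=x/\delta$, $P(y)=\alpha\sum_k\cos\langle k,y\rangle$, and
$$D_k=\langle k,v\rangle\,k\cdot\nabla_v,\qquad \mathcal D_y=\alpha\sum_k\cos\langle k,y\rangle D_k.$$
The pair $(X_t,v_t)$, with $v_t=J_{0,t}v_0$, has generator

$$\mathcal L=\Delta_x-(x+\nabla P(y))\cdot\nabla_x-v\cdot\nabla_v+\delta^{-1}\mathcal D_y.$$

Let $f_0=|v|^p$ and $f_1=\frac12\mathcal D_yf_0$. Since $|k|^2=2$, we have $\Delta_yf_1=-\mathcal D_yf_0$. Thus

$$\mathcal L(f_0+\delta f_1)=G-\delta pf_1,\qquad G=-pf_0-(x+\nabla P)\cdot\nabla_yf_1+\mathcal D_yf_1.$$

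Direct summation gives $\sum_k\langle k,v\rangle^2=6|v|^2$ and $\sum_k\langle k,v\rangle^4=6|v|^4$. Therefore
$$\sum_kD_kf_0=6pf_0,\qquad \sum_kD_k^2f_0=(12p+6p^2)f_0.$$
The average of $G$ over a period in $y$ is

$$-pf_0-\tfrac{\alpha^2}2\sum_kD_kf_0+\tfrac{\alpha^2}4\sum_kD_k^2f_0=\bar\Lambda(p)f_0,\qquad \bar\Lambda(p)=\tfrac32\alpha^2p^2-p.$$

Let $f_2$ be the mean-zero periodic solution of $\Delta_yf_2=\bar\Lambda(p)f_0-G$. For $R\ge1$, let $0\le\chi\le1$ be a smooth compactly supported function of $x$ that equals one on $\{|x|\le R\}$. Put
$$F=f_0+\delta f_1+\delta^2\chi f_2.$$
For $\delta$ small depending on $R$, we have $\frac12\le F/f_0\le2$, the ratio $\nabla_xF/F$ is bounded, and

$$|\mathcal LF/F-\bar\Lambda(p)|\le\omega(x):=C_R\delta+C|x|\mathbf 1_{\{|x|\ge R\}}.$$

By Itô's formula, $F(X_t,v_t)\exp(-\int_0^t\mathcal LF/F)$ is a stochastic exponential with bounded integrand, hence a martingale. For a unit vector $v_0$, this gives

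$$\mathbb E_{\pi_{U_\delta}}[|v_t|^pe^{-I_t}]\asymp e^{\bar\Lambda(p)t},\qquad I_t=\int_0^t\big(\mathcal LF/F-\bar\Lambda(p)\big)ds.$$

The density of $\pi_{U_\delta}$ is within a factor $e^{O(\delta)}$ of the standard Gaussian density. By the Holley–Stroock perturbation principle, its log-Sobolev constant stays bounded. For each fixed $q>0$, (22) then shows that the exponential growth rate of $\mathbb Ee^{q|I_t|}$ tends to zero as first $\delta\to0$ and then $R\to\infty$.

Apply Hölder's inequality in both directions, and sum over basis vectors $v_0$ for the upper bound. For every $s\in(0,1)$, we obtain

$$\limsup_{\delta\to0}\Lambda(sp)\le s\bar\Lambda(p),\qquad \liminf_{\delta\to0}s\Lambda(p/s)\ge\bar\Lambda(p).$$

The function $\bar\Lambda$ is negative on $(0,2/(3\alpha^2))$ and positive beyond that interval. Letting $s\uparrow1$ proves $p_*\to2/(3\alpha^2)$. ∎
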